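# Short Proofs and a Correction for the Reapproximation of the β-Metric Traveling Salesman (Path) Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two main results of D'Andrea, Forlizzi and Proietti on updating an optimal traveling salesman solution after a local change. The first concerns the insertion or deletion of one node under the β-triangle inequality with $1/2\le\beta<1$. We derive their approximation ratio, and hence a PTAS for every fixed $\beta<1$, from one chain of inequalities. The second concerns an optimal Hamiltonian path with prescribed endpoints when one edge becomes more expensive. It asserts the ratio $1+2\min\{\beta_o,\beta_m\}$, where $\beta_o,\beta_m\ge1$ are the relaxation factors before and after the change. We show that this assertion is false for the published algorithm, which guarantees $1+2\beta_o$ but has unbounded ratio for $\beta_m=2$. We then obtain the full ratio $1+2\min\{\beta_o,\beta_m\}$, under the original hypotheses, by a different algorithm that takes quadratic time and has a much shorter analysis. All proofs are self-contained.

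## 1 Introduction

How well an optimization problem can be approximated often depends on how far its instances are from a well-behaved class. Hromkovič's *stability of approximation* [11] makes this dependence explicit. It asks for approximation ratios bounded in terms of that distance alone, whatever the size of the instance.

For routing problems, the well-behaved class is that of metric graphs. A complete undirected graph $G=(V,E,c)$ with non-negative costs satisfies the *β-triangle inequality*, for $\beta\ge1/2$, if

$$c(x,y)\le\beta\,\bigl(c(x,z)+c(z,y)\bigr)\qquad\text{for all distinct }x,y,z\in V.$$

The inequality is called *strengthened* for $\beta<1$ and *relaxed* for $\beta>1$. On such graphs we consider the Traveling Salesman Problem (TSP), which asks for a cheapest Hamiltonian cycle, and the Traveling Salesman Path Problem (TSPP), which asks for a cheapest Hamiltonian path between two given vertices.

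### 1.1 Reoptimization of β-Metric Cycles and Paths

In reoptimization, the input includes an optimal solution of a slightly different instance. Archetti et al. [2] and Ausiello et al. [3] studied node insertions and deletions for the metric TSP. Böckenhauer et al. [6] treated the change of one edge cost, and gave a PTAS in the strengthened case.

D'Andrea, Forlizzi and Proietti [8] continued this work with two theorems, each presented as a main result:

1. In the strengthened case, inserting a new node into a cheapest edge of the old optimal cycle, or bypassing a deleted node, has ratio $1+\bigl(\frac{2\beta}{1-\beta}-1\bigr)\frac1n$, where $n$ is the order of the smaller graph [8, Theorem 1]. This yields a PTAS [8, Theorem 2].
2. For the relaxed TSPP with one increased edge, a local exchange algorithm has ratio $1+2\min\{\beta_o,\beta_m\}$ [8, Theorem 3].

The second bound should be compared with the ratio $\frac53\beta_m^2$ obtainable without the old solution [9] (see also [12]). It is smaller whenever $\beta_m>(3+2\sqrt6)/5$. We know of no other proofs of these theorems and of no earlier correction.

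### 1.2 Our Results

In Sect. 2 we prove the first theorem exactly as stated. The comparison of the two optima is that of [8], and our contribution here is to shorten the argument. Adding two triangle inequalities replaces the lemma on adjacent edges that [8] imports from [7]. (For a similarly short derivation of that lemma, see [13, Observation 2.2].) One chain of inequalities then settles insertion and deletion together.

The second theorem cannot be proved as stated, because the algorithm it names does not achieve the claimed ratio. We give a counterexample, and a short proof of the valid bound $1+2\beta_o$ for that algorithm.

Our main result, in Sect. 3, is that the claimed ratio is nevertheless attainable on every instance. We cut the old path at the increased edge, join the two pieces by a cheapest suitable edge, and fold each piece so that it ends at the new edge. The pieces cost at most $2\min\{\beta_o,\beta_m\}$ times the optimum, and the joining edge costs at most the optimum. No triangle used in the analysis contains the increased edge. Thus one estimate covers both relaxation factors, and the parallel estimates and the comparison of candidate paths in [8] disappear. The price is quadratic running time, where the exchange algorithm takes linear time.

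The folding operation is a variant of the classical zigzag traversal of the square of a path; see [10, 14] for squares of trees. The idea of shortcutting only short walks under the relaxed inequality goes back to Andreae and Bandelt [1]. Bender and Chekuri [4] used squares of graphs so as to pay just one factor $\beta$.

## 2 Reoptimizing the Strengthened Metric TSP After a Node Insertion or Deletion

Throughout the paper, $G_o$ is the original graph and $G_m$ the modified one. The cost of a path or cycle is the sum of its edge costs. Running times count arithmetic operations and comparisons.

**Definition 1.** The *node-modified TSP* has as input

- complete weighted graphs $G_o$ and $G_m$, each with at least three nodes, one of which arises from the other by deleting a node $v$;
- a minimum-cost Hamiltonian cycle $\bar C$ of $G_o$.

The goal is a minimum-cost Hamiltonian cycle of $G_m$.

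We use the two operations of [8].

**Definition 2 (Insertion and Deletion).** For a cycle $C$ avoiding $v$, let $C^+$ arise by replacing a cheapest edge $(x,y)$ of $C$ with $(x,v),(v,y)$. For a cycle $D$ through $v$, let $D^-$ arise by replacing its edges $(x,v),(v,y)$ with $(x,y)$.

**Theorem 1** ([8, Theorem 1]). *Let $G_o$ and $G_m$ satisfy the triangle inequality with factors $\beta_o,\beta_m\in[1/2,1)$, and let $n$ be the order of the smaller graph. Put $\beta=\max\{\beta_o,\beta_m\}$ and $K=\frac{2\beta}{1-\beta}-1$. Then $\bar C^+$ (if $v$ is inserted) or $\bar C^-$ (if $v$ is deleted) is a $(1+K/n)$-approximate solution of the node-modified TSP.*

*Proof.* For distinct nodes $x,y\ne v$, put $\sigma=c(x,v)+c(v,y)$. Adding the β-triangle inequalities for the sides $(x,v)$ and $(v,y)$ of the triangle $xvy$ gives $\sigma\le\beta(2c(x,y)+\sigma)$. The inequality for the third side gives $c(x,y)\le\sigma$. Hence

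$$0\le\sigma-c(x,y)\le K\,c(x,y).\tag{1}$$

Let $C$ and $D$ be optimal cycles of the smaller and the larger graph, respectively, one of them being $\bar C$. Then

$$c(C)\le c(D^-)\le c(D)\le c(C^+)\le(1+K/n)\,c(C).\tag{2}$$

The first and third inequalities hold by optimality. The other two follow from (1), since a cheapest edge of $C$ costs at most $c(C)/n$. Both the returned cycle and an optimal cycle of $G_m$ occur in (2), so their costs are within a factor $1+K/n$. ∎

**Corollary 1** ([8, Theorem 2]). *For every fixed $\beta\in[1/2,1)$, the node-modified TSP has a PTAS on instances whose two graphs satisfy the β-triangle inequality.*

*Proof.* Given $\varepsilon>0$, apply Theorem 1 if $n\ge K/\varepsilon$. Otherwise try all Hamiltonian cycles of $G_m$, whose number is bounded in terms of $\beta$ and $\varepsilon$. ∎

As in [8], the time spent on exhaustive search depends on $\beta$ as well as on $\varepsilon$.

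## 3 Reoptimizing the Relaxed Metric TSPP After an Edge Weight Increase

We now turn to paths. Let $\mathrm{OPT}_G$ denote the minimum cost of a Hamiltonian $s$–$t$ path of $G$. The following problem is that of [8, Definition 5].

**Definition 3.** The *edge-increased TSPP* has as input

- complete graphs $G_o=(V,E,c_o)$ and $G_m=(V,E,c_m)$ on $n$ vertices, with non-negative costs satisfying the triangle inequality with factors $\beta_o\ge1$ and $\beta_m\ge1$, respectively;
- an edge $e$ with $c_o(e)<c_m(e)$, the two cost functions being equal on all other edges;
- distinct vertices $s,t$ and a minimum-cost Hamiltonian $s$–$t$ path $\bar P$ of $G_o$.

The goal is a minimum-cost Hamiltonian $s$–$t$ path of $G_m$.

Write $\beta_L=\min\{\beta_o,\beta_m\}$. Since no cost decreases,

$$c_o(\bar P)=\mathrm{OPT}_{G_o}\le\mathrm{OPT}_{G_m}.\tag{3}$$

If $e\notin\bar P$, then $\bar P$ is still optimal by (3), and both algorithms discussed below return it. In the proofs we therefore assume $e\in\bar P$.

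Our algorithm rests on an operation that changes the last vertex of a path.

**Definition 4 (Folding).** The *exits* of a path $R=(x_0,\dots,x_k)$ with $k\ge1$ are $x_1,\dots,x_k$. To *fold* $R$ at an exit $a=x_p$, mark $x_p,x_{p+2},x_{p+4},\dots$. Walk along $R$ from $x_0$ to $x_k$, stopping at the unmarked vertices, and then back from $x_k$ to $x_p$, stopping at the marked ones. The sequence of stops is denoted by $R_a$. If $k=0$, the only exit is $a=x_0$, and $R_a=R$.

For example, folding $(0,1,\dots,7)$ at $3$ gives $(0,1,2,4,6,7,5,3)$.

**Lemma 1.** *Let $R$ be a path starting at $x_0$, and suppose that the β-triangle inequality holds on $V(R)$ for some $\beta\ge1$. For every exit $a$, the sequence $R_a$ is a path from $x_0$ to $a$ with vertex set $V(R)$, and $c(R_a)\le2\beta\,c(R)$.*

*Proof.* The case $k=0$ is trivial. Otherwise each vertex is a stop exactly once, the first stop is the unmarked vertex $x_0$, and the last is $a$. In either direction, consecutive stops are at most two steps apart. At the turn they are one step apart, because exactly one of $x_{k-1},x_k$ is marked. So each edge of $R_a$ costs at most $\beta$ times the part of the walk it replaces. The whole walk costs at most $2c(R)$. ∎

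**Algorithm 1.** Cut and Fold

1. If $e\notin\bar P$, return $\bar P$.
2. Remove $e$ from $\bar P$, leaving a path $A$ starting at $s$ and a path $B$ starting at $t$.
3. Choose an exit $a$ of $A$ and an exit $b$ of $B$ minimizing $c_m(a,b)$.
4. Return $A_a$, followed by the edge $(a,b)$, followed by $B_b$ in reverse.

Step 3 takes $O(n^2)$ time and the other steps take $O(n)$ time. The algorithm does not need to know $\beta_o$ or $\beta_m$.

**Theorem 2.** *On every instance of the edge-increased TSPP, Algorithm 1 returns a Hamiltonian $s$–$t$ path whose cost in $G_m$ is at most $(1+2\beta_L)\,\mathrm{OPT}_{G_m}$.*

*Proof.* Neither $V(A)$ nor $V(B)$ contains both ends of $e$. On each of these sets, $c_o$ and $c_m$ therefore coincide and satisfy the $\beta_L$-triangle inequality. By Lemma 1 the output is a Hamiltonian $s$–$t$ path, and with (3) we get

$$c_m(A_a)+c_m(B_b)\le2\beta_L\bigl(c_o(A)+c_o(B)\bigr)\le2\beta_L\,\mathrm{OPT}_{G_m}.\tag{4}$$

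Every vertex other than $s$ and $t$ is an exit of $A$ or of $B$. So, on an optimal $s$–$t$ path of $G_m$, the exits form a subpath. Since both $A$ and $B$ have an exit, some edge of this subpath joins an exit of $A$ to an exit of $B$. Hence $c_m(a,b)\le\mathrm{OPT}_{G_m}$. Adding this to (4) proves the claim. ∎

It remains to explain why a different algorithm is needed. Write $\bar P=(u_1,\dots,u_n)$ and $e=(u_r,u_{r+1})$. Algorithm 2 of [8], which we call *Exchange*, considers two moves:

- swapping $u_{r-1}$ and $u_r$, available if $r\ge3$;
- swapping $u_{r+1}$ and $u_{r+2}$, available if $r\le n-3$.

It selects an available move, by a rule that is irrelevant here, and returns whichever of the resulting path and $\bar P$ is cheaper in $G_m$. If no move is available, it returns $\bar P$.

**Proposition 1.** *Exchange is a $(1+2\beta_o)$-approximation algorithm for the edge-increased TSPP. In particular, Theorem 3 of [8] holds as stated when $\beta_o\le\beta_m$.*

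*Proof.* A move removes $e$ and one other edge, and introduces two new edges. Each new edge joins vertices two steps apart on $\bar P$, so it costs at most $\beta_o\,c_o(\bar P)$. The resulting path avoids $e$, and thus costs at most $(1+2\beta_o)\,c_o(\bar P)$ in both graphs. Now apply (3).

If no move is available, then $n\le3$, or $n=4$ and $r=2$. In these cases every Hamiltonian $s$–$t$ path contains $e$, so $\bar P$ remains optimal. ∎

No bound in terms of $\beta_m$ alone holds for Exchange. Our example uses squared distances, a standard source of relaxed metrics [5].

**Proposition 2.** *The approximation ratio of Exchange is unbounded on instances with $\beta_m=2$. It exceeds $1+2\beta_L$ on an instance with $23$ vertices.*

*Proof.* For $N\ge3$, let $V=\{0,1,\dots,N\}$, $s=1$, $t=0$, and $c_m(x,y)=(x-y)^2$. Since $(p+q)^2\le2(p^2+q^2)$, we may take $\beta_m=2$. Let $e=(N,0)$, and obtain $c_o$ from $c_m$ by setting $c_o(e)=1$. All costs in $G_o$ lie in $[1,N^2]$. Hence $\beta_o=N^2$ is a valid factor, and $\bar P=(1,2,\dots,N,0)$, whose edges all cost $1$, is optimal in $G_o$.

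Exchange returns either $\bar P$ or $(1,\dots,N-2,N,N-1,0)$. In both cases the last edge costs at least $(N-1)^2$ in $G_m$. On the other hand, the path $(1,3,5,\dots,4,2,0)$, which ascends through the odd numbers and descends through the even ones, costs at most $4N$. The ratio is therefore at least

$$\frac{(N-1)^2}{4N}>\frac{N-2}{4}.$$

This is unbounded, and for $N=22$ it exceeds $5=1+2\beta_L$. ∎

The faulty step in [8] is the last inequality of its formula (10). It bounds by $\mathrm{OPT}_{G_m}$ the modified cost of a three-edge subpath of $\bar P$ containing $e$. In our example that subpath costs $N^2+2$, while $\mathrm{OPT}_{G_m}\le4N$. On the same example, Algorithm 1 chooses $(a,b)=(2,0)$ and returns the odd–even path above.

## 4 Conclusion

We have obtained both approximation guarantees announced in [8] directly from the β-triangle inequality. For a node modification in the strengthened case, the guarantee follows from the chain (2). For an edge increase in the relaxed TSPP, the published algorithm guarantees $1+2\beta_o$ but not $1+2\min\{\beta_o,\beta_m\}$. Cutting and folding the old path achieves the latter ratio.

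Only the search for the joining edge takes more than linear time. It would be interesting to know whether the same ratio can be reached in subquadratic time, and whether the coefficient $2$ can be lowered.

## References

1. Andreae, T., Bandelt, H.-J.: Performance guarantees for approximation algorithms depending on parametrized triangle inequalities. SIAM J. Discrete Math. **8**(1), 1–16 (1995)
2. Archetti, C., Bertazzi, L., Speranza, M.G.: Reoptimizing the traveling salesman problem. Networks **42**(3), 154–159 (2003)
3. Ausiello, G., Escoffier, B., Monnot, J., Paschos, V.T.: Reoptimization of minimum and maximum traveling salesman's tours. In: SWAT 2006. LNCS, vol. 4059, pp. 196–207. Springer (2006)
4. Bender, M.A., Chekuri, C.: Performance guarantees for the TSP with a parameterized triangle inequality. Inf. Process. Lett. **73**(1–2), 17–21 (2000)
5. de Berg, M., van Nijnatten, F., Sitters, R., Woeginger, G.J., Wolff, A.: The traveling salesman problem under squared Euclidean distances. In: STACS 2010. LIPIcs, vol. 5, pp. 239–250 (2010)
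6. Böckenhauer, H.-J., Forlizzi, L., Hromkovič, J., Kneis, J., Kupke, J., Proietti, G., Widmayer, P.: On the approximability of TSP on local modifications of optimally solved instances. Algorithmic Oper. Res. **2**(2), 83–93 (2007)
7. Böckenhauer, H.-J., Hromkovič, J., Klasing, R., Seibert, S., Unger, W.: An improved lower bound on the approximability of metric TSP and approximation algorithms for the TSP with sharpened triangle inequality. In: STACS 2000. LNCS, vol. 1770, pp. 382–394. Springer (2000)
8. D'Andrea, A., Forlizzi, L., Proietti, G.: Stability of reapproximation algorithms for the β-metric traveling salesman (path) problem. In: Adventures Between Lower Bounds and Higher Altitudes, pp. 156–171. Springer (2018)
9. Forlizzi, L., Hromkovič, J., Proietti, G., Seibert, S.: On the stability of approximation for Hamiltonian path problems. Algorithmic Oper. Res. **1**(1), 31–45 (2006)
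10. Harary, F., Schwenk, A.: Trees with Hamiltonian square. Mathematika **18**, 138–140 (1971)
11. Hromkovič, J.: Stability of approximation algorithms for hard optimization problems. In: SOFSEM 1999. LNCS, vol. 1725, pp. 29–47. Springer (1999)
12. Krug, S.: Analysis of a near-metric TSP approximation algorithm. RAIRO Theor. Inform. Appl. **47**(3), 293–314 (2013)
13. Liu, P., Spalding-Jamieson, J., Zheng, D.W.: Improved approximation and hardness bounds for β-TSP. arXiv:2611.09421 (2026)
14. Radoszewski, J., Rytter, W.: Hamiltonian paths in the square of a tree. In: Algorithms and Computation (ISAAC 2011). Springer (2011)
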